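# Client Heterogeneity Can Replace Group Labels: Minimax Fairness When Clients Mix the Same Hidden Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for fairness without sensitive groups aim to reproduce the centralized conditional value-at-risk (CVaR) solution, which can be far from the group-aware optimum. We show that a federation can reach that optimum. We consider $2^d$ models with bounded loss and $K$ equal-sized clients, each with at least two records. The clients are unknown mixtures of $m$ hidden groups. We assume that every group is a signed average of the clients with weights of root mean square at most $A$. This holds for some $A$ whenever the mixing matrix has full column rank.

We prove that $O(A^2(d+\sqrt{dK})/\delta^2)$ records without group labels, followed by an external audit of $O(m\log(mA/\delta)/\delta^2)$ examples from named groups, give a model within $\delta$ of the optimal worst-group risk. For $A\ge4$ and small $\delta$, the audit size is optimal up to the logarithm. The number of records is optimal up to a constant unless the audit has size $\Omega(d/\delta^2)$, which pooled-data methods require in the worst case.

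We also give an algorithm, based on a weighted risk minimization oracle, that uses no audit. It converges to the group-aware optimum if some optimal model equalizes the group risks. More generally, it suffices that each strictly better-off group has an exclusive event in a known finite family. The worst-off groups need not be identifiable.

## 1 Introduction

In federated learning (FL), many clients train one model while keeping their records private. That model should serve every sensitive group well. If the records carry group labels, one can minimize the largest group risk directly [Papadaki et al., 2022]. Often the labels cannot be collected, or the groups are named only after training.

Papadaki et al. [2024] address this situation by protecting every subpopulation of size at least $\rho$. Their objective, RCVaR, combines the CVaR of the loss with its mean, and their algorithm aims at the solution that a central learner would find. Protecting all subpopulations is expensive, since one of them consists of the records with the noisiest labels. For small $\rho$ the solution can collapse to the uniform classifier [Martinez et al., 2021]. On ACS Employment, the worst-group cross-entropies that Papadaki et al. [2024] tabulate for their method at $\rho\in\{0.1,0.3\}$ lie between $0.695$ and $0.724$. A fair coin scores $0.693$.

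We ask whether a federation without group labels can instead match the solution that uses them. A federation knows which records belong to the same client, and pooling discards this information. If hospitals serve the same groups in different proportions, a model that treats the groups differently also treats the hospitals differently. Label noise causes no such difference in expectation.

There are two obstacles to using this signal. The client distributions generally do not determine the groups. A client may also hold too few records to estimate its own risk.

**Main Contributions.** We work with a finite model class, bounded losses, and the mixture model of Papadaki et al. [2022]. Both the groups and their proportions are unknown. A parameter $A$, defined in Section 3.2, measures how weakly the clients separate the groups.

1. We determine how many client records and how many external group-labeled examples minimax fairness requires (Theorems 5.3 and 5.4). The answer is tight up to constants in the first resource and one logarithm in the second. Given enough records, the number of labeled examples does not depend on the size of the model class. Two records per client suffice.
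2. We show that heterogeneity is necessary. For every fixed mixing matrix, even a known one, a learner with a small audit needs a number of records that grows as the square of that matrix's value of $A$.
3. We extend CVaR by a control function with mean zero in every client, and give an algorithm for the new objective that uses no group labels (Theorem 5.5). It attains the group-aware optimum under a condition on the *better-off* groups alone (Corollary 5.6).

## 2 Related Work

**Minimax Fairness with Known Groups.** FedMinMax [Papadaki et al., 2022] solves the group-aware problem in a federation. When groups can be sampled on demand, $\widetilde\Theta((d+m)/\delta^2)$ labeled examples are necessary and sufficient for $2^d$ models [Haghtalab et al., 2022]. We use their selection method, and show that a federation removes $d$ from this bound.

**Fairness without Sensitive Groups.** Hashimoto et al. [2018], Martinez et al. [2021] and Papadaki et al. [2024] protect all large subpopulations. Lahoti et al. [2020] and Duchi et al. [2023] restrict the adversary. These objectives depend only on the pooled distribution, so the limits in Theorem 5.4(d) and Section 6 apply to them. Agnostic federated learning (AFL) [Mohri et al., 2019] uses client identities, but protects only mixtures of clients.

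**Learning from Unknown Mixtures.** Katz-Samuels et al. [2019] recover the components of unknown mixtures under joint irreducibility, a generalization of the requirement that every component has an exclusive event. Our results do not require the components to be recoverable.

Several of our ingredients have precedents.

- Inferring group means from aggregates with known compositions is ecological regression [Goodman, 1953].
- Lamy et al. [2019] observe that mixing two groups rescales their parity gap.
- Penalizing differences across environments in order to extrapolate underlies risk extrapolation [Krueger et al., 2021] and anchor regression [Rothenhäusler et al., 2021].
- Reducing a class to a cover before using labels goes back to Benedek and Itai [1991]. Two views of a latent variable are known to reduce label complexity [Kakade and Foster, 2007; Tosh et al., 2021].
- Our split-sample statistic and its $\sqrt K$ fluctuations parallel the theory of many weak instruments [Angrist and Krueger, 1995; Mikusheva and Sun, 2022].

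To our knowledge, the matching bounds for minimax fairness and the label-free guarantee are new.

## 3 Problem Formulation

### 3.1 Minimax Fairness for Hidden Groups

There are $K\ge2$ clients. Client $k$ holds $n\ge2$ records drawn from $P_k$, and all $N=Kn$ records are independent. A record contains features and a target, but no group label. The pooled distribution is $P=\frac1K\sum_kP_k$. We write $Qf$ for the expectation of $f$ under $Q$.

The model class $\mathcal H$ has at most $2^d$ elements, where $d\ge1$ is an integer. Model $h$ has a loss function $\ell_h$ with values in $[0,1]$. A randomized model $\mu\in\Delta(\mathcal H)$ has loss $\ell_\mu=\sum_h\mu_h\ell_h$. An infinite class can be replaced by a uniform $\delta$-net of its loss functions, at an additive cost of $\delta$.

**Assumption 3.1.** There are $m\ge2$ group distributions $Q_1,\dots,Q_m$ and a row-stochastic matrix $\Pi=(\pi_{kg})$ such that $P_k=\sum_g\pi_{kg}Q_g$.

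Neither $\Pi$ nor the $Q_g$ are known. The group-aware optimum is

$$\mathrm{OPT}=\min_{\mu\in\Delta(\mathcal H)}\max_gQ_g\ell_\mu .$$

After training, the learner may run an *audit* of size $L\ge0$. In each of $L$ steps it names a group $g$ and receives a fresh example from $Q_g$. These examples belong to no client. A learner is *$\delta$-fair* on an instance if, with probability at least $3/4$, its output has risk at most $\mathrm{OPT}+\delta$ on every group.

### 3.2 Visible Groups and Controlled CVaR

Give $\mathbb R^K$ the inner product $\langle a,a'\rangle=\frac1K\sum_ka_ka'_k$ and the corresponding norm $\|\cdot\|$. The *client profile* of a bounded function $f$ is

$$Mf=(P_1f,\dots,P_Kf).$$

Under Assumption 3.1, all profiles lie in the column space of $\Pi$, which has dimension at most $m$.

**Definition 3.2.** A distribution $Q$ is *$A$-visible* if there is $a\in\mathbb R^K$ with $\|a\|\le A$ such that $Qf=\langle a,Mf\rangle$ for all bounded $f$. It is *visible* if this holds for some finite $A$.

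The weights $a$ may be negative, and the learner does not know them. The consequence we use is

$$|Qf|\le A\|Mf\|. \tag{1}$$

Visibility follows from the client compositions alone. Define

$$A(\Pi)=\max_{w\in\mathbb R^m\setminus\{0\}}\frac{\|w\|_\infty}{\|\Pi w\|}\in[1,\infty].$$

**Lemma 3.3.** If $\Pi$ has full column rank, then every $Q_g$ is $A(\Pi)$-visible.

For two groups, suppose that the minority's share has mean $p\le1/2$ and variance $V$ across clients. Then $A(\Pi)^2=1+(1-p)^2/V$, so any variation in composition makes both groups visible.

A subpopulation of size at least $\rho\in(0,1]$ is a distribution $Q\le P/\rho$. CVaR is the largest risk of such a subpopulation. Restricting to the visible ones gives the following *controlled CVaR*.

**Lemma 3.4.** For every $h\in\Delta(\mathcal H)$,

$$\max_{\substack{Q\le P/\rho\\ Q\text{ visible}}}Q\ell_h=\inf_{\substack{c\in\mathbb R,\ v\text{ bounded}\\ Mv=0}}\Big\{c+\frac1\rho P(\ell_h-c-v)_+\Big\}. \tag{2}$$

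Both lemmas are proved in Appendix A.

**Connections to CVaR and RCVaR.** Fixing $v=0$ in (2) gives the CVaR term of Papadaki et al. [2024]. The control $v$ lets their threshold $c$ vary from record to record, provided that its mean is the same in every client. This removes the variation in loss that no visible group experiences on average.

**Connections to AFL and FedMinMax.** AFL allows only nonnegative weights $a$. It recovers the group-aware value when a least favorable mixture of the groups is also a mixture of the clients [Papadaki et al., 2022, Lemma 1]. Signed weights also reach groups that lie outside the convex hull of the clients.

## 4 Optimization Method

### 4.1 Estimating the Norm of a Profile

By (1), it suffices to estimate the norm of a profile, without estimating its coordinates. Each client forms two disjoint batches of $n_0=\lfloor n/2\rfloor$ records. Let $M_1f$ and $M_2f$ be the two vectors of batch means, and set

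$$\widehat C(f,f')=\tfrac12\big(\langle M_1f,M_2f'\rangle+\langle M_2f,M_1f'\rangle\big).$$

This is an average of numbers that the clients compute locally. The statistic $\widehat C(f,f)$ is unbiased for $\|Mf\|^2$, and it may be negative.

### 4.2 FedMenu: Training Before the Groups Are Named

**Algorithm 1 (FedMenu).** Input: a resolution $r>0$.

1. Start with an empty menu $S$ and scan $\mathcal H$ in any order.
2. Add $h$ to $S$ if $\widehat C(\ell_h-\ell_{h'},\ell_h-\ell_{h'})>4r^2$ for all $h'$ already in $S$.
3. Output $S$.

Once the groups are named, an auditor selects from the menu without contacting the clients. Following Haghtalab et al. [2022], it runs Hedge over $S$ against the bandit algorithm Exp3.P over the groups.

In step $t$, Hedge proposes $\mu_t\in\Delta(S)$, Exp3.P names $g_t$, and the auditor draws $z_t\sim Q_{g_t}$. Hedge receives the losses $(\ell_h(z_t))_{h\in S}$, and Exp3.P receives the gain $\ell_{\mu_t}(z_t)$. The output is $\bar\mu=\frac1L\sum_t\mu_t$.

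### 4.3 FedControl: Training with No Audit

Fix $B\ge1$. A *dictionary* $\mathcal D$ is a finite set of triples $e=(h_e,c_e,v_e)$ with $h_e\in\Delta(\mathcal H)$, $|c_e|\le B$ and $|v_e|\le B$. Put $\varphi_e=(\ell_{h_e}-c_e-v_e)_+$.

For $\nu\in\Delta(\mathcal D)$, let $h_\nu,c_\nu,v_\nu,\varphi_\nu$ denote the averages of these objects under $\nu$. With $\widehat P$ the empirical distribution of all records, define

$$\Psi(\nu)=c_\nu+\frac{P\varphi_\nu}\rho,\qquad \widehat\Psi(\nu)=c_\nu+\frac{\widehat P\varphi_\nu}\rho,\qquad J(\nu)=\widehat\Psi(\nu)+\lambda\widehat C(v_\nu,v_\nu).$$

We apply the Frank–Wolfe method [Jaggi, 2013] to $J$.

**Algorithm 2 (FedControl).** Inputs: a penalty $\lambda$, a number of steps $T$, a tolerance $\zeta\ge0$, and any $\nu_0\in\Delta(\mathcal D)$. For $t=0,\dots,T-1$:

1. Find $e_t\in\mathcal D$ that minimizes $\widehat\Psi(e)+2\lambda\widehat C(v_{\nu_t},v_e)$ to within $\zeta$.
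2. Set $\nu_{t+1}=(1-\gamma_t)\nu_t+\gamma_te_t$, where $\gamma_t=2/(t+2)$.

Output $\hat h=h_{\nu_T}$.

Step 1 is a weighted empirical risk minimization, which we treat as an oracle call. In its second term, the weight of a record is proportional to the mean of $v_{\nu_t}$ on the *other* batch of the same client. Each client computes these weights itself.

## 5 Algorithmic Analysis

Assumption 3.1 holds throughout, and $\beta\in(0,1)$ is a failure probability. Both algorithms rest on the inequality

$$(\|Mf\|-r)^2-2r^2\le\widehat C(f,f)\le(\|Mf\|+r)^2. \tag{3}$$

**Lemma 5.1.** Let $\mathcal F$ be a finite set of functions with $|f|\le1$, and let $x>0$.

1. If $r^2\ge6(x+\sqrt{Kx})/N$, then (3) holds for all $f\in\mathcal F$ with probability at least $1-6|\mathcal F|e^{-x}$.
2. If $r^2\ge24(x+2m+\sqrt{Kx})/N$, then (3) holds for all $f\in\operatorname{conv}(\mathcal F\cup-\mathcal F)$ with probability at least $1-6|\mathcal F|^2e^{-x}$.

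This lemma and the next two theorems are proved in Appendix B.

### 5.1 Excess Risk of FedMenu

**Theorem 5.2 (One menu for all visible groups).** Let $x=\log(6|\mathcal H|^2/\beta)$ and $r^2\ge6(x+\sqrt{Kx})/N$. With probability at least $1-\beta$, the menu satisfies $|S|\le(1+2/r)^m$, and every $\mu\in\Delta(\mathcal H)$ has a counterpart $\mu'\in\Delta(S)$ with

$$|Q\ell_\mu-Q\ell_{\mu'}|\le4Ar\qquad\text{for every }A\text{ and every }A\text{-visible }Q.$$

**Theorem 5.3 (Upper bound).** There is an absolute constant $C$ with the following property. Suppose that all groups are $A$-visible, $\delta\in(0,1)$, and

$$N\ge C\,\frac{A^2(d+\sqrt{dK})}{\delta^2},\qquad L\ge C\,\frac{m\log(mA/\delta)}{\delta^2}.$$

Then FedMenu with $r=\delta/(8A)$, followed by the audit, is $\delta$-fair.

**Interpretation.** The menu approximates every achievable vector of group risks. It therefore preserves the whole trade-off between fairness and utility, although it is built without group information. The audit only has to choose a point on that trade-off.

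### 5.2 Matching Lower Bounds

**Theorem 5.4.** Let $A\ge4$, $0<\delta\le1/32$ and $c_0=2^{-18}$. Each statement below holds for some binary classification class with $|\mathcal H|\le2^d$ and zero-one loss, even if the learner may output an arbitrary randomized classifier.

**(a)** If a learner is $\delta$-fair whenever all $m$ groups are $A$-visible, and $L\le c_0d/\delta^2$, then

$$N\ge c_0\,\frac{A^2(d+\sqrt{dK})}{\delta^2}.$$

This remains true if an optimal model is promised to equalize the group risks.

**(b)** Fix any row-stochastic $\Pi$ and reveal it to the learner. If the learner is $\delta$-fair for all group distributions, and $L\le c_0d/\delta^2$, then $N\ge c_0A(\Pi)^2d/\delta^2$. In particular, no $N$ suffices if $\Pi$ lacks full column rank.

**(c)** If a learner is $\delta$-fair whenever all $m$ groups are $A$-visible, then $L\ge c_0m/\delta^2$, even if it knows $P_1,\dots,P_K$.

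**(d)** Suppose that a learner is given the exact pooled distribution $P$ in place of the federation. If it is $\delta$-fair whenever all $m$ groups are $A$-visible, then $L>c_0d/\delta^2$.

The proof is in Appendix C.

**Interpretation.** An audit of size $O((d+m\log m)/\delta^2)$ suffices by itself, by taking $S=\mathcal H$ in Lemma B.1. So, up to constants and a logarithmic factor multiplying $m$, worst-case $\delta$-fair learning is possible exactly when

$$L\gtrsim\frac{d+m}{\delta^2},\qquad\text{or}\qquad L\gtrsim\frac m{\delta^2}\ \text{ and }\ N\gtrsim\frac{A^2(d+\sqrt{dK})}{\delta^2}.$$

For $K\le d$, part (b) shows that knowing the client compositions would save only a constant factor in records. At the other extreme, with two records per client and a small audit, the required number of clients is $\Theta(dA^4/\delta^4)$.

### 5.3 Excess Risk of FedControl

Part (c) rules out reaching OPT on all instances without an audit. Without one, we can still compete with the bound in (2) over a given dictionary, and that bound equals OPT in the cases identified below. The proofs are in Appendix D.

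**Theorem 5.5.** Let $x=\log(8|\mathcal D|^2/\beta)$ and $r^2\ge24(x+2m+\sqrt{Kx})/N$. Run FedControl with $\lambda=A/(Br)$ and $T\ge r^{-2}$. With probability at least $1-\beta$, every $A$-visible $Q\le P/\rho$ satisfies

$$Q\ell_{\hat h}\le\min_{\nu\in\Delta(\mathcal D)}\big\{\Psi(\nu)+2\lambda\|Mv_\nu\|^2\big\}+30ABr+12B\sqrt{\frac x{\rho N}}+\zeta .$$

If all $\varphi_e$ vanish, then the condition $Q\le P/\rho$ and the square-root term can be dropped.

An event $E$ is an *anchor* for group $g$ if $Q_g(E)>0$ and $Q_{g'}(E)=0$ for all $g'\ne g$. Fix an optimal model $\mu^*$, and let $\Gamma_g=\mathrm{OPT}-Q_g\ell_{\mu^*}\ge0$ be the slack of group $g$.

**Corollary 5.6 (The group-aware optimum without labels).** Let all groups be $A$-visible. Let $\mathcal E$ be a finite family of events that contains $\emptyset$ and an anchor $E_g$ for each group with $\Gamma_g>0$. Let $b\ge\sum_{g:\Gamma_g>0}\Gamma_g/Q_g(E_g)$. Run FedControl as in Theorem 5.5, with $B=1+b$ and

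$$\mathcal D=\big\{(h,\ c,\ \ell_h+b\mathbf 1_E-c):h\in\mathcal H,\ c\in\{0,1\},\ E\in\mathcal E\big\}.$$

Then, with probability at least $1-\beta$,

$$\max_gQ_g\ell_{\hat h}\le\mathrm{OPT}+30(1+b)Ar+\zeta .$$

**Interpretation.** The learner is not told which events are anchors. It adds a fictitious nonnegative loss until the clients look alike, and minimizes their common level. The fictitious loss lets it do this without actually harming the better-off groups. No anchor is needed for a worst-off group.

Suppose that $\mu^*$ equalizes the group risks. By complementary slackness, this holds whenever some least favorable mixture gives positive weight to every group. We may then take $\mathcal E=\{\emptyset\}$ and $b=0$. FedControl is $\delta$-fair with

$$N=O\big(A^2(d+m+\sqrt{dK})/\delta^2\big),\qquad L=0,$$

and $O(A^2/\delta^2)$ oracle calls. By Theorem 5.4(a), this sample size is optimal when $m\le d+\sqrt{dK}$.

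The anchor condition cannot simply be removed. In the proof of Theorem 5.4(c), only one group ever has positive slack.

## 6 Comparison to ML and FL Baselines

We compare the population objectives on an example that can be solved exactly. Let $\rho\le1/8$, and use zero-one loss with features in $\{0,1\}$, labels in $\{0,1,2\}$, and all classifiers allowed.

The pooled distribution gives masses $3\rho,\rho,\rho$ to the feature–label pairs $(0,0),(0,1),(0,2)$, and the remaining mass to $(1,0)$. For an unknown $j\in\{1,2\}$, the minority is the atom $(0,j)$, and the majority is everyone else. Two clients have minority shares $\rho/2$ and $3\rho/2$.

| Objective | Worst-group risk |
|---|---|
| Average risk (FedAvg) | $1$ |
| Worst-client risk (AFL) | $1$ |
| CVaR at level $\rho$ | $2/3$ |
| Any rule based on $P$ alone, including RCVaR | at least $1/2$ for some $j$ |
| FedControl, as $n\to\infty$ | $\mathrm{OPT}=4\rho/(1+2\rho)$ |

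In both clients, label $0$ is the unique most likely label at each feature value. This gives the first two rows. Every atom has mass at least $\rho$, so CVaR is the largest expected loss of an atom, and it is minimized by guessing uniformly at feature $0$. The distribution $P$ does not depend on $j$, which gives the fourth row.

An optimal model predicts $0$ at feature $1$. At feature $0$ it predicts $j$ with some probability $t$ and $0$ otherwise. Its group risks are $1-t$ and $\rho(1+3t)/(1-\rho)$. They meet at $t=(1-2\rho)/(1+2\rho)$, so Corollary 5.6 applies with $b=0$. Pooling thus loses a factor of order $1/\rho$.

## 7 Conclusions and Limitations

When clients mix the same groups in sufficiently varied proportions, client identity can do most of the work of a group label. We have determined the statistical cost of this substitution, and given a condition under which no group label is needed.

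The main restriction is that each group has the same distribution in every client. Site-specific effects must be represented by additional groups, which increases $m$ and may destroy visibility. We also assume equal local sample sizes. Our lower bounds concern external audits; labeling the clients' own records is a different resource.

The guarantees are statistical and concern randomized models. FedMenu takes time polynomial in $|\mathcal H|$. FedControl uses an oracle with signed weights, which may be nonconvex even for convex losses. We have not optimized communication or run experiments.

## A Formal Connection to CVaR

**Proof of Lemma 3.3.** The functional $\Pi w\mapsto w_g$ is well defined on the column space of $\Pi$ and has norm at most $A(\Pi)$. It therefore equals $\langle a,\cdot\rangle$ for some $a$ with $\|a\|\le A(\Pi)$. Take $w=(Q_1f,\dots,Q_mf)$, for which $\Pi w=Mf$. ∎

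**Proof of Lemma 3.4.** The expression in braces in (2) equals

$$\max_{0\le q\le1/\rho}\big\{P(q\ell_h)+c(1-Pq)-P(qv)\big\}.$$

The set of such $q$ is convex and weak-\* compact in $L^\infty(P)$. The objective is continuous and affine in $q$ and in $(c,v)$ separately. Sion's minimax theorem lets us exchange the maximum and the infimum.

The inner infimum is $-\infty$ unless $Pq=1$ and $P(qv)=0$ whenever $Mv=0$. When these conditions hold, it equals $P(q\ell_h)$. A linear functional vanishes on the common kernel of $P_1,\dots,P_K$ exactly when it is a linear combination of them. So the conditions say that $Q=qP$ is a visible probability distribution. ∎

## B Analysis of Algorithm 1

### B.1 Proof of Lemma 5.1

Write $W_jf=M_jf-Mf$ for $j=1,2$. Then

$$\widehat C(f,f)-\|Mf\|^2=\langle Mf,W_1f\rangle+\langle Mf,W_2f\rangle+\langle W_1f,W_2f\rangle. \tag{4}$$

Inequality (3) says that this quantity is at most $2r\|Mf\|+r^2$ in absolute value.

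For $|f|\le1$, the coordinates of $W_jf$ are independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $1/n_0$. Since $Kn_0\ge N/3$, each fixed unit vector $a$ satisfies

$$\Pr\big(|\langle a,W_jf\rangle|>\sqrt{6x/N}\big)\le2e^{-x}. \tag{5}$$

Next, let $U,V$ be independent centered sub-Gaussian variables with proxy $1$, and let $G$ be an independent standard normal. For $|t|\le1/2$,

$$\mathbb Ee^{tUV}\le\mathbb Ee^{t^2V^2/2}=\mathbb Ee^{tGV}\le\mathbb Ee^{t^2G^2/2}=(1-t^2)^{-1/2}\le e^{t^2}.$$

For $f,f'\in\mathcal F$, the variable $Kn_0\langle W_1f,W_2f'\rangle$ is a sum of $K$ independent products of this form. By Chernoff's bound, for $0<t\le1/2$ its absolute value exceeds $x/t+Kt$ with probability at most $2e^{-x}$. Taking $t=\min\{\sqrt{x/K},1/2\}$ gives

$$\Pr\Big(|\langle W_1f,W_2f'\rangle|>\frac{6(x+\sqrt{Kx})}N\Big)\le2e^{-x}. \tag{6}$$

For part 1, apply (5) with $a=Mf/\|Mf\|$ for $j=1,2$, and apply (6) with $f'=f$. If $Mf=0$, the linear terms in (4) vanish. A union bound over $\mathcal F$ finishes the proof.

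For part 2, the unit sphere of the column space of $\Pi$ has a $1/2$-net of size at most $5^m\le e^{2m}$. Apply (5) on the net with $x+2m$ in place of $x$. The supremum of $|\langle a,W_jf\rangle|$ over the sphere is at most twice its maximum over the net. Also apply (6) to all pairs in $\mathcal F$.

Outside an event of probability $(4|\mathcal F|+2|\mathcal F|^2)e^{-x}$, we obtain

$$|\langle a,W_jf\rangle|\le r\|a\|,\qquad|\langle W_1f,W_2f'\rangle|\le r^2$$

for all $f,f'\in\mathcal F$ and all $a$ in the column space. By linearity and bilinearity, both bounds extend to $\operatorname{conv}(\mathcal F\cup-\mathcal F)$. Substitute them in (4). ∎

### B.2 Proof of Theorem 5.2

Apply Lemma 5.1(1) to all differences $\ell_h-\ell_{h'}$, and write $s(h,h')=\|M\ell_h-M\ell_{h'}\|$.

Distinct members of $S$ satisfy $(s+r)^2>4r^2$, so $s>r$. Their profiles lie in the unit ball of a space of dimension at most $m$. Comparing the volumes of disjoint balls of radius $r/2$ gives $|S|\le(1+2/r)^m$.

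Each discarded $h$ has some $h'\in S$ with $(s-r)^2\le6r^2$, so $s\le4r$. By (1), $|Q\ell_h-Q\ell_{h'}|\le4Ar$ for every $A$-visible $Q$. Form $\mu'$ by moving the mass of each discarded $h$ to its $h'$. ∎

### B.3 Proof of Theorem 5.3

The next lemma is essentially due to Haghtalab et al. [2022]. Its proof uses two standard regret bounds over $L$ steps with payoffs in $[0,1]$.

- Hedge has regret $O(\sqrt{L\log|S|})$ on every loss sequence [Cesa-Bianchi and Lugosi, 2006, Chapter 2].
- Exp3.P has expected regret $O(\sqrt{Lm\log m})$ to the best arm in hindsight, even against an adaptive adversary [Bubeck and Cesa-Bianchi, 2012, Chapter 3].

**Lemma B.1.** Let $\mathrm{OPT}_S=\min_{\mu\in\Delta(S)}\max_gQ_g\ell_\mu$. The output of the audit satisfies

$$\mathbb E\max_gQ_g\ell_{\bar\mu}\le\mathrm{OPT}_S+O\Big(\sqrt{(\log|S|+m\log m)/L}\Big).$$

*Proof.* Imagine drawing independent $z_{t,g}\sim Q_g$ for all $t$ and $g$, and revealing only $z_t=z_{t,g_t}$. Let $\mu^\circ$ attain $\mathrm{OPT}_S$. Then

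$$\begin{aligned}
\mathbb E\max_g\sum_tQ_g\ell_{\mu_t}
&\le\mathbb E\max_g\sum_t\ell_{\mu_t}(z_{t,g})+O\big(\sqrt{L\log m}\big)\\
&\le\mathbb E\sum_t\ell_{\mu_t}(z_t)+O\big(\sqrt{Lm\log m}\big)\\
&\le\mathbb E\sum_t\ell_{\mu^\circ}(z_t)+O\big(\sqrt{Lm\log m}+\sqrt{L\log|S|}\big).
\end{aligned}$$

The three steps use Azuma's inequality, the Exp3.P bound and the Hedge bound. Each term of the last sum has mean at most $\mathrm{OPT}_S$. Divide by $L$. ∎

Now apply Theorem 5.2 with $\beta=1/8$, so that $x=O(d)$. The assumption on $N$ permits $r=\delta/(8A)$. With probability at least $7/8$,

$$\mathrm{OPT}_S\le\mathrm{OPT}+\delta/2,\qquad\log|S|\le m\log(1+16A/\delta).$$

Given such a menu, Lemma B.1 and the assumption on $L$ bound the expected excess over $\mathrm{OPT}_S$ by $\delta/16$. This excess is nonnegative. By Markov's inequality, it exceeds $\delta/2$ with probability at most $1/8$. ∎

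## C Proof of Theorem 5.4

For distributions on a finite set, let $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products, and total variation distance is at most $H$. Two $\{\pm1\}$-valued variables with means $u,u'\in[-3/4,3/4]$ have all their probabilities at least $1/8$, and therefore

$$H^2\le(u-u')^2. \tag{7}$$

### C.1 A Common Construction

Let $X\in\{0,\dots,d\}$ equal $0$ with probability $1/2$ and each other value with probability $1/(2d)$. For $\sigma\in\{\pm1\}^d$ and $|t|\le1/4$, define the law $D_{\sigma,t}$ of $(X,Y)$, with $Y\in\{\pm1\}$, by

$$\mathbb E[Y\mid X=0]=\tfrac12-t,\qquad\mathbb E[Y\mid X=j]=t\sigma_j\quad(j\ge1).$$

This law is affine in $t$. Let $\mathcal H$ consist of the $2^d$ classifiers with $h(0)=1$.

Describe an arbitrary randomized classifier by its mean predictions $u_0,\dots,u_d\in[-1,1]$, and put $\omega=\frac1d\sum_{j\ge1}\sigma_ju_j$. Its risk under $D_{\sigma,t}$ is

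$$\frac12-\frac{u_0}8+\frac t4(u_0-\omega). \tag{8}$$

Set $\gamma=8\delta\le1/4$. In parts (a), (b) and (d), every group is some $D_{\sigma,t}$ with $|t|\le\gamma$, and one group has $t=\gamma$. The classifier $(1,\sigma)$ has risk $3/8$ for every $t$, so $\mathrm{OPT}\le3/8$. At $t=\gamma$, expression (8) equals

$$\frac38+(1-u_0)\Big(\frac18-\frac\gamma4\Big)+\frac\gamma4(1-\omega)\ \ge\ \frac38+2\delta(1-\omega).$$

A $\delta$-fair learner therefore has $\omega\ge1/2$ with probability at least $3/4$. Since $\omega\ge-1$, it has $\mathbb E\omega\ge1/8$.

We now use Assouad's argument. For uniform $\sigma$, the quantity $\mathbb E[\sigma_ju_j]$ is at most the largest total variation distance between the observation laws of two sign vectors that differ only at $j$. So some neighboring sign vectors have observation laws with $H^2\ge1/64$.

Give the learner $L$ examples from each of $D_{\sigma,\gamma}$ and $D_{\sigma,-\gamma}$. Every group is a fixed mixture of these two laws, so the examples can simulate any adaptive audit. By (7), one example from $D_{\sigma,t}$ contributes at most $2t^2/d$ to $H^2$ between neighbors. The audit thus contributes at most $4L\gamma^2/d$, which is below $1/128$ when $L\le c_0d/\delta^2$. In that case, the information from the federation must satisfy

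$$H^2_{\mathrm{fed}}\ge1/128\quad\text{for some pair of neighbors.} \tag{9}$$

### C.2 Parts (a) and (d)

Use the two groups $D_{\sigma,\pm\gamma}$. If $m>2$, split one of them into identical copies. By (8), their average risk is at least $3/8$. So $(1,\sigma)$ is optimal, and it equalizes the risks.

Pair up the clients. Independently for each pair, draw a uniform sign, and give the two clients opposite values $\xi_k\in\{\pm1\}$. If $K$ is odd, the remaining client gets $\xi_k=0$. Then $\langle\xi,\mathbf 1\rangle=0$ and $\|\xi\|^2\ge2/3$.

Let $\eta=2\gamma/A$ and $P_k=D_{\sigma,\eta\xi_k}$. Each client is a mixture of the two groups. The weights

$$a=\mathbf 1\pm\frac A2\,\frac{\xi}{\|\xi\|^2}$$

represent the two groups, and $\|a\|^2\le1+3A^2/8\le A^2$. So both groups are $A$-visible for every draw of $\xi$.

The pooled law is $D_{\sigma,0}$, which does not depend on $\sigma$. A pooled learner therefore cannot satisfy (9). This proves (d).

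For (a), consider one pair of clients and two sign vectors that differ at $j$. Let $\theta$ be the pair's hidden sign. Condition on the $2n$ features, whose law involves neither $\sigma$ nor $\theta$. Let $I$ be the number of features equal to $j$, so that $\mathbb EI=n/d$.

The labels at feature $j$ have a product law $F_{\theta\sigma_j}$. The other labels have a product law $G_\theta$ that does not involve $\sigma_j$. Write

$$F_\pm=(1\pm\psi)\bar F,\qquad G_\pm=(1\pm\alpha)\bar G,$$

where the bars denote the averages of the two laws and $|\psi|,|\alpha|\le1$. After averaging over $\theta$, the labels have density $1+\sigma_j\psi\alpha$ with respect to $\bar F\otimes\bar G$.

For $|y|\le1$, we have $(\sqrt{1+y}-\sqrt{1-y})^2=2-2\sqrt{1-y^2}$, which lies between $y^2$ and $2y^2$. The upper estimate bounds the conditional value of $H^2$ by $2(\bar F\psi^2)(\bar G\alpha^2)$. The lower estimate and (7) give

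$$\bar F\psi^2\le H^2(F_+,F_-)\le4I\eta^2,\qquad\bar G\alpha^2\le\min\{1,8n\eta^2\}.$$

Average over the features and sum over the at most $K/2$ independent pairs. An unpaired client contributes nothing. We obtain

$$H^2_{\mathrm{fed}}\le\frac{4N\eta^2}d\min\Big\{1,\frac{8N\eta^2}K\Big\}.$$

By (9), both $N\eta^2\ge d/512$ and $N\eta^2\ge\sqrt{dK}/64$ hold. Hence $N\eta^2\ge2^{-10}(d+\sqrt{dK})$. Substituting $\eta=16\delta/A$ proves (a). ∎

### C.3 Part (b)

Choose $w$ with $\max_gw_g=\|w\|_\infty=1$ and $\|\Pi w\|=1/A(\Pi)$, where $1/\infty=0$. Let $Q_g=D_{\sigma,\gamma w_g}$. Then $P_k=D_{\sigma,\gamma(\Pi w)_k}$, and

$$H^2_{\mathrm{fed}}\le\frac{2N\gamma^2\|\Pi w\|^2}d=\frac{128N\delta^2}{d\,A(\Pi)^2}.$$

Comparing with (9) proves (b). ∎

### C.4 Part (c)

Let the label lie in $\{0,1\}$, with no features, and let $\mathcal H$ contain the two constant classifiers. Predicting $1$ with probability $t$ has risk $q+t(1-2q)$ on $\mathrm{Ber}(q)$.

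In world $0$, group $1$ is $\mathrm{Ber}(0)$ and the other groups are $\mathrm{Ber}(\frac12-4\delta)$. In world $j\in\{2,\dots,m\}$, group $j$ is changed to $\mathrm{Ber}(\frac12+4\delta)$.

Fix a vector $\xi$ as in C.2, and let $P_k=\mathrm{Ber}(\frac14+\frac{\xi_k}8)$ in all worlds. Since $\frac12-4\delta\ge\frac38$, each client is a mixture of group $1$ and the average of the other groups. A group $\mathrm{Ber}(q)$ is represented by

$$a=\mathbf 1+(8q-2)\,\frac{\xi}{\|\xi\|^2}.$$

As $0\le q\le5/8$, we have $\|a\|^2\le1+27/2<16$. So all groups are $4$-visible.

In world $0$, $\mathrm{OPT}=\frac12-4\delta$, and excess risk at most $\delta$ forces $t\le1/8$. In world $j$, $\mathrm{OPT}=\frac12$, and it forces $t\ge3/8$. A $\delta$-fair learner therefore separates world $0$ from each world $j$ by total variation at least $1/2$. By Pinsker's inequality, the corresponding Kullback–Leibler divergence is at least $1/2$.

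In world $0$, some $j\ge2$ is audited at most $L/(m-1)$ times in expectation. Only those examples distinguish the two worlds. Each contributes divergence at most $(8\delta)^2/(\frac14-16\delta^2)\le288\delta^2$. The chain rule gives

$$L\ge\frac{m-1}{576\,\delta^2}\ge\frac{c_0m}{\delta^2}.\qquad∎$$

## D Analysis of Algorithm 2

### D.1 Proof of Theorem 5.5

Put $R=Br$, so that $\lambda=A/R$. Apply Lemma 5.1(2) to $\{v_e/B:e\in\mathcal D\}$. Except with probability $3\beta/4$, every $\nu$ satisfies

$$(\|Mv_\nu\|-R)^2-2R^2\le\widehat C(v_\nu,v_\nu)\le(\|Mv_\nu\|+R)^2. \tag{10}$$

For $f=v_\nu-v_{\nu'}$, the function $f/(2B)$ lies in the hull covered by the lemma. On the same event, therefore,

$$-8R^2\le\widehat C(f,f)\le4B^2. \tag{11}$$

**Optimization error.** The function $J$ need not be convex, but (11) limits its negative curvature. Since $J$ is quadratic,

$$J(\nu')=J(\nu)+\nabla J(\nu)\cdot(\nu'-\nu)+\lambda\widehat C(v_{\nu'}-v_\nu,v_{\nu'}-v_\nu).$$

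Fix any comparator $\nu$. The choice of $e_t$ and the lower bound in (11) give

$$\nabla J(\nu_t)\cdot(e_t-\nu_t)\le\nabla J(\nu_t)\cdot(\nu-\nu_t)+\zeta\le J(\nu)-J(\nu_t)+8AR+\zeta.$$

Let $\epsilon_t=J(\nu_t)-J(\nu)-8AR-\zeta$. The upper bound in (11) gives

$$\epsilon_{t+1}\le(1-\gamma_t)\epsilon_t+4\lambda B^2\gamma_t^2.$$

Since $\gamma_0=1$, induction yields $\epsilon_T\le16\lambda B^2/(T+2)$ for $T\ge1$. With $T\ge r^{-2}$, this becomes

$$J(\nu_T)\le J(\nu)+24AR+\zeta. \tag{12}$$

**The penalty.** Let $s=\|Mv_{\nu_T}\|$. Using $Ay\le\lambda y^2+A^2/(4\lambda)$ and (10),

$$As\le AR+\lambda(s-R)^2+\frac{AR}4\le\lambda\widehat C(v_{\nu_T},v_{\nu_T})+4AR.$$

Inequality (10) also gives $\lambda\widehat C(v_\nu,v_\nu)\le2\lambda\|Mv_\nu\|^2+2AR$. Combining these two bounds with (12),

$$\widehat\Psi(\nu_T)+As\le\widehat\Psi(\nu)+2\lambda\|Mv_\nu\|^2+30AR+\zeta. \tag{13}$$

**Group risks.** Pointwise, $\ell_{\hat h}\le c_{\nu_T}+v_{\nu_T}+\varphi_{\nu_T}$. So, for every $A$-visible $Q\le P/\rho$, inequality (1) gives

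$$Q\ell_{\hat h}\le\Psi(\nu_T)+As. \tag{14}$$

If all $\varphi_e$ vanish, then (14) needs no size condition and $\widehat\Psi=\Psi$. The last claim of the theorem then follows from (13).

In general, let $\kappa=\sqrt{x/(\rho N)}$. We may assume $\kappa\le1$ and $\Psi(\nu)\le1$, since otherwise the claimed bound for this comparator is trivial. Each $\varphi_e$ takes values in $[0,3B]$. By Bernstein's inequality for independent summands, except with probability $2|\mathcal D|e^{-x}\le\beta/4$, every $e$ satisfies

$$|\widehat P\varphi_e-P\varphi_e|\le\sqrt{\frac{6Bx\,P\varphi_e}N}+\frac{2Bx}N\le\kappa P\varphi_e+\frac{4Bx}{\kappa N}.$$

The last bound is affine in $\varphi_e$, so it extends to mixtures. Dividing by $\rho$ and using $|c_e|\le B$ gives $|\widehat\Psi-\Psi|\le\kappa\Psi+5B\kappa$ on $\Delta(\mathcal D)$. Together with (13) and (14), this implies

$$(1-\kappa)\,Q\ell_{\hat h}\le(1+\kappa)\Psi(\nu)+2\lambda\|Mv_\nu\|^2+30AR+10B\kappa+\zeta.$$

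Finally, $\kappa\,(Q\ell_{\hat h}+\Psi(\nu))\le2B\kappa$, which gives the stated bound. ∎

### D.2 Proof of Corollary 5.6

In this dictionary, $|v_e|\le1+b$ and $\varphi_e=(-b\mathbf 1_E)_+=0$. Define a comparator $\nu$ by three independent draws:

- $h\sim\mu^*$;
- $c=1$ with probability $\mathrm{OPT}$, and $c=0$ otherwise;
- $E=E_g$ with probability $\Gamma_g/(b\,Q_g(E_g))$ for each $g$ with $\Gamma_g>0$, and $E=\emptyset$ otherwise.

The condition on $b$ ensures that the last draw is well defined. Each $E_g$ has probability zero under all other groups. So, for every $g$,

$$Q_gv_\nu=Q_g\ell_{\mu^*}+\Gamma_g-\mathrm{OPT}=0.$$

Assumption 3.1 then gives $Mv_\nu=0$, while $\Psi(\nu)=c_\nu=\mathrm{OPT}$. Apply Theorem 5.5 to each $Q_g$. ∎
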